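# Stable MSCR Codes for Several Repair Group Sizes: Rigidity and a Harmonic Loss of Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum storage cooperative regenerating (MSCR) code is *stable* if the data a helper sends to a failed node does not depend on which other nodes fail or help. Huang, Parampalli and Xian introduced this property to limit leakage, for a fixed number $t$ of failures. We ask whether the data can also be independent of *how many* nodes fail. We fix $r=d-k+t$, as happens when all survivors help, so that a message has size $\beta=\alpha/r$ for every $t$. We assume $k\ge2$, exact repair and one round of exchange. The converses allow nonlinear codes.

With $h_r=1+\frac12+\dots+\frac1r$, the results are as follows. 1. Two different group sizes can share their repair data if and only if they are 1 and 2. 2. Consider codes that serve all sizes and whose exchanged messages are functions of the recipient's lost content. When the repairs of one node are observed, their least leakage per helper is exactly $h_r\beta$, against $\beta$ for a single size. 3. For codes that are stable at each size, with $k\ge r-1$, this least leakage lies between $(h_r-1)\beta$ and $h_r\beta$. For $l\le\min\{r,k-1\}$ observed nodes it is $l\beta(\ln(r/l)+O(1))$.

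## 1 INTRODUCTION

A distributed storage system spreads a file over $n$ nodes so that any $k$ of them recover it. Failed nodes are rebuilt from the others, and the repair traffic can reveal more than the rebuilt nodes store.

### 1.1 Cooperative Regenerating Codes

Minimum storage regenerating (MSR) codes [2] repair one node with the least possible traffic. MSCR codes [3,4] repair $t$ nodes together. Each new node downloads $\beta$ symbols from each of $d$ helpers and then $\beta$ symbols from each other new node, where $\alpha=(d-k+t)\beta$ is the node size. Ye and Barg [5] constructed MSCR codes for all parameters, including universal codes that serve all pairs $(t,d)$. Ye [6] reduced the node size.

Some codes use the same helper messages for different values of $t$. In the interference alignment MSR code, Chen and Shum [7] cooperatively repair any pair of nodes, any set of systematic nodes, and any set of parity nodes. Li and Li [8] pass from scalar MSR codes to MSCR codes with $t=2$. In *centralized* repair, Zorgui and Wang [9] use the single-failure messages of low-rate MSR codes for any number of failures up to $n-k$.

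### 1.2 Secrecy Concerns

An $\{l_1,l_2\}$-eavesdropper reads $l_1$ nodes and observes the repair downloads of $l_2$ further nodes.

**Related work (secure regenerating codes):** The secrecy capacity of linear MSR codes was bounded in [10], and the bound was attained in [11,12].

**Related work (secure cooperative regenerating codes):** The subject was opened in [13]. Huang, Parampalli and Xian [1] observed that repair data which changes with the repair group accumulates at the eavesdropper, and defined stable codes to prevent this. They showed that a stable code has secrecy capacity $(k-l_1-l_2)(\alpha-l_2\beta)$ when $l_2\le t\le k$. Their $t$ is fixed.

**Contributions:** If $t$ nodes fail and all survivors help, then $\beta=\alpha/(n-k)$ for every $t$. So the message size gives a helper no reason to know $t$, and one might expect stability to extend across group sizes. Theorem 1 shows that it does so only for the sizes $\{1,2\}$. In particular, the results of [7,8] cannot be extended to all triples of failures with unchanged repair data, and that of [9] has no cooperative analogue.

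We then measure the loss. For codes that serve all sizes, the term $l_2\beta$ above acquires a logarithmic factor. Theorem 2 gives the exact optimum for $l_2=1$, for every set of sizes, under the type of exchange used in [5,6] and [1, Section 3.2]. Theorem 3 covers all stable codes and is tight to within $2l_2\beta$ per helper when $k\ge r-1$. For codes in neither class we prove only that the loss is positive.

### 1.3 Organization

Section 2 sets up the model and Section 3 constructs the codes. Section 4 develops the entropy tools, Section 5 proves the main results, and Section 6 lists what remains open.

## 2 PRELIMINARIES

**A. Repair Terminology:** Fix $k\ge2$, $r\ge2$, $n\ge k+r$ and $\alpha=r\beta>0$. A *repair of size* $t\in[1,r]$ has a repair group $C$ and a disjoint helper set $D$, with
$$|C|=t,\qquad |D|=d=k+r-t.$$
We write $s=d-k+1=r-t+1$. When $n=k+r$, all survivors help.

**B. Parameter Notations:** Node $i$ stores a random variable $W_i$ of entropy $\alpha$. Any $k$ of the $W_i$ are independent and determine the rest. A repair has three steps.

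1. Helper $m\in D$ sends node $i\in C$ the *repair data* $S_m^i$, a function of $W_m$.
2. Node $i\in C$ sends node $j\in C\setminus\{i\}$ the *exchanging data* $\underline S_i^j$, a function of $S_D^i$.
3. Node $i$ recovers $W_i$ from its download $(S_D^i,\underline S^i_{C\setminus\{i\}})$.

Every message has entropy at most $\beta$. Sets used as indices denote tuples. For nonempty $T\subseteq[1,r]$, a *$T$-code* specifies a repair for every pair $(C,D)$ with $|C|\in T$.

**C. Eavesdropping Model:** Let $l_2\ge1$ and $l_1+l_2<k$. The eavesdropper chooses disjoint sets $E,F$ of sizes $l_1,l_2$. It sees $W_E$ and the collection $\tilde S^F$ of the downloads of the nodes in $F$ over all repairs. Following [1, Lemma 1], the secrecy capacity of a code is
$$B^{\rm sec}=\min_{E,F}\big(k\alpha-H(W_E,\tilde S^F)\big).$$
It bounds the size of any secure file, and linear codes attain it by rank-metric precoding [1,13]. Define the *leakage number* $\pi$ by
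$$B^{\rm sec}=(k-l_1-l_2)(\alpha-\pi\beta).\tag{1}$$
We call $\pi\beta$ the leakage per helper.

**D. Security Consideration:** We distinguish three properties.

**Definition 1.** A $T$-code is

- *stable* if $S_m^i$ depends only on $m$, $i$ and $t$;
- *size-blind* if $S_m^i$ depends only on $m$ and $i$;
- *targeted* if $\underline S_i^j$ is a function of $W_j$ in every repair.

Thus a stable $T$-code is stable in the sense of [1] for each $t\in T$. A targeted code need not be stable.

**Remark 1.** Deleting nodes preserves these properties and cannot increase $\pi$. In converse proofs we may therefore take $n=k+r$.

## 3 CONSTRUCTION OF STABLE MSCR CODES

### 3.1 A Stable Code for All Group Sizes

The parity checks below are those of Ye and Barg [14]. The use of $d-k$ shared layers and one private layer per new node follows Ye [6], and indexing the private layers by an MDS matrix follows [1, Section 3.2]. Nested messages appear in bandwidth adaptive repair [15]. The added ingredient is a separate chain of subspaces for each layer, which makes the messages for different sizes overlap.

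• **Coding Scheme:** Let $N=\mathrm{lcm}(1,\dots,r)$ and $\Omega=[1,N]^n$. Over a sufficiently large finite field $\mathbb F$, choose distinct elements $\lambda_{i,a}$ for $i\in[1,n]$, $a\in[1,N]$. Node $i$ stores row vectors $c_i(x)\in\mathbb F^r$, $x\in\Omega$, subject to
$$\sum_{i=1}^n\lambda_{i,x_i}^e\,c_i(x)=0\qquad(0\le e<n-k).$$
This is an MDS code with $\alpha=rN^n$, so $\beta=N^n$.

A *line in direction $i$* is a set of $N$ points of $\Omega$ that differ only in coordinate $i$. On such a line, let $Y_m$ be the $N\times r$ matrix with rows $c_m(x)$, ordered by $x_i$. Put $\Lambda_i=\mathrm{diag}(\lambda_{i,1},\dots,\lambda_{i,N})$, and $\lambda_m=\lambda_{m,x_m}$ for $m\ne i$. Every polynomial $p$ of degree less than $n-k$ gives
$$p(\Lambda_i)Y_i+\sum_{m\ne i}p(\lambda_m)Y_m=0.\tag{2}$$

Choose column vectors $v_1,\dots,v_n,u_2,\dots,u_r\in\mathbb F^r$, any $r$ of which are independent, and set $u_1=0$. Choose $N\times N$ matrices $P_1,\dots,P_r$. For $1\le b\le s\le r$, let $G_{b,s}$ be the span of the first $N/s$ rows of $P_b$. Then
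$$G_{b,b}\supseteq G_{b,b+1}\supseteq\dots\supseteq G_{b,r}.\tag{3}$$
For all $b\le s$ and all $i$ we require
$$G_{1,s}\oplus\dots\oplus G_{s,s}=\mathbb F^N,\tag{4}$$
$$G_{b,s}\oplus G_{b,s}\Lambda_i\oplus\dots\oplus G_{b,s}\Lambda_i^{s-1}=\mathbb F^N.\tag{5}$$

Each requirement says that a determinant in the entries of the $P_b$ is nonzero, and each can be met on its own. For (4), use distinct unit vectors. For (5), use the indicator vectors of $N/s$ disjoint blocks of size $s$, which gives Vandermonde blocks. The product of the determinants is therefore a nonzero polynomial, and all requirements can be met together.

• **Repair Strategy:** For size $t$ and each line in direction $i$, helper $m$ sends node $i$ the $N$ symbols
$$\phi_{i,t}(Y_m)=\big(gY_m(v_i+u_b):\ 1\le b\le s,\ \ g\text{ among the first }N/s\text{ rows of }P_b\big).$$
There are $N^{n-1}$ such lines, so this defines a message $S_m^i$ of $\beta$ symbols for every $m\ne i$. In the exchange, node $i$ sends node $j$ the message $\underline S_i^j=S_j^i$.

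**Proposition 1.** *This is a linear, stable and targeted $[1,r]$-code.*

*Proof.* **Step 1.** Fix $i\in C$, a line in direction $i$, and $b\le s$. Put $y_m=Y_m(v_i+u_b)$ and
$$p_0(z)=\prod_{m\notin D\cup\{i\}}(z-\lambda_m),$$
which has degree $n-k-s$. By (2) with $p=z^ep_0$, node $i$ can compute $g\Lambda_i^ep_0(\Lambda_i)y_i$ for all $g\in G_{b,s}$ and $e<s$. Since $p_0(\Lambda_i)$ is invertible, (5) yields $y_i$. For $j\in C\setminus\{i\}$, equation (2) with $p=p_0/(z-\lambda_j)$ then yields $gy_j$.

So node $i$ can compute each $S_j^i$ that it must send. It also knows $c_i(x)v_i$ and $c_i(x)u_b$ for all $x$ and $2\le b\le s$.

**Step 2.** Node $i$ receives $S_i^j$ from node $j$ and subtracts the known terms involving the $u_b$. By (4), applied on the lines in direction $j$, it obtains $c_i(x)v_j$ for all $x$. It now knows the products of $c_i(x)$ with $t+s-1=r$ independent vectors, and hence $c_i(x)$.

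The message $S_m^i$ depends only on $m,i,t$, and $\underline S_i^j=S_j^i$ is a function of $W_j$. ∎

### 3.2 A Size-Blind Code for One and Two Failures

Low-rate examples appear in [7,8]. The next construction covers every rate.

**Proposition 2.** *A linear size-blind $\{1,2\}$-code exists for all $k,r\ge2$ and $n\ge k+r$.*

*Proof.* Keep the coding scheme and use $\phi_i=\phi_{i,1}+\theta\phi_{i,2}$ for both sizes. Identify each variable with its space of linear functionals. We choose $\theta$ so that:

(a) any $k+r-1$ of the messages to a node $i$ have joint rank $(k+r-1)\beta$;

(b) in every repair $(\{i,j\},D)$, the pair $(S_D^i,S_D^j)$ has rank $2|D|\beta$.

By Proposition 1 and Lemma 1 below, (a) holds for the maps $\phi_{i,1}$ and (b) holds for the maps $\phi_{i,2}$. So each condition has a maximal minor that is a nonzero polynomial in $\theta$. A suitable $\theta$ exists, after extending the field if necessary.

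Let $V_i=W_i+\sum_{m\ne i}S_m^i$. Take a set $A$ of $k-1$ nodes other than $i$, and a further node $m\ne i$. Apply $\phi_i$ to (2), with $p$ having as its roots the $\lambda_{m'}$ for $m'\notin A\cup\{i,m\}$. This gives $S_m^i\subseteq W_i+S_A^i$, so $\dim V_i\le(k+r-1)\beta$. By (a), any $k+r-1$ messages span $V_i$, which repairs one failure.

For two failures, let $Q=S_i^j\oplus S_j^i\subseteq V_i\cap V_j$. It has dimension $2\beta$. Since $S_D^i$ has codimension $\beta$ in $V_i$, we have $\dim(Q\cap S_D^i)\ge\beta$, and likewise for $j$. By (b), these two intersections are independent. So each has dimension $\beta$, and together they span $Q$. The new nodes exchange them. Node $i$ then knows $S^i_{D\cup\{j\}}$ and recovers $W_i$, and symmetrically for $j$. ∎

## 4 INFORMATION THEORETIC FEATURES OF MSCR CODES

### 4.1 Properties of General MSCR Codes

The first lemma extends [1, Lemmas 2 and 3] to subsets of a repair group.

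**Lemma 1.** *Consider any repair $(C,D)$.*

*(a) The messages received by $i\in C$ are independent, each of entropy $\beta$. They are determined by $(W_i,S_A^i)$ for every $A\subseteq D$ of size $k-1$.*

*(b) If $J\subseteq C$ and $|J|\le k$, then $H(S_D^J)=d|J|\beta$.*

*Proof.* Let $j=|J|\ge1$, take $A\subseteq D$ of size $k-j$, and put $X=(S^J_{D\setminus A},\underline S^J_{C\setminus J})$. This tuple has $j(d-k+j)+j(t-j)=jr$ messages. The variable $W_J$ is independent of $S_A^J$ and determined by $(X,S_A^J)$. Hence
$$j\alpha=I(W_J;X\mid S_A^J)=H(X\mid S_A^J)-H(X\mid W_J,S_A^J)\le jr\beta=j\alpha.$$
So the messages in $X$ have entropy $\beta$ and are independent of each other and of $S_A^J$. Moreover, $(W_J,S_A^J)$ determines $X$.

Every $m\in D$ lies outside some choice of $A$, so $H(S_m^J)=j\beta$. The variables $S_m^J$, $m\in A$, come from independent nodes. This proves (b), and the case $j=1$ gives (a). ∎

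Let $1\le|F|=l<k$. Consider a family $X=(X_m)_{m\notin F}$ in which $X_m$ is a function of $W_m$. Call it *$F$-aligned* if $(W_F,X_A)$ determines $X$ for every set $A$ of $k-l$ nodes outside $F$. The next two lemmas adapt [1, Lemmas 4 and 5] to such families.

**Lemma 2.** *Let $X$ be $F$-aligned.*

*(a) All $X_m$ have the same entropy $z(X)$. For every set $B$ of at least $k-l$ nodes outside $F$,*
$$I(W_F;X_B)=H(X_B)-(k-l)z(X).\tag{6}$$

*(b) Componentwise tuples of $F$-aligned families are $F$-aligned. If $i\in F$, an $\{i\}$-aligned family restricts to an $F$-aligned one.*

*(c) If $l=l_2$ and $\tilde S^F$ determines $X$, then $\pi\beta\ge z(X)$.*

*Proof.* For $A\subseteq B$ of size $k-l$, independence of $k$ nodes gives
$$H(X_B\mid W_F)=H(X\mid W_F)=\sum_{m\in A}H(X_m).$$
The middle term does not depend on $A$, so exchanging one element of $A$ proves (a).

The first claim of (b) is immediate. For the second, $(W_F,X_A)$ determines $(W_i,X_{A\cup F\setminus\{i\}})$, whose index set has size $k-1$.

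For (c), take $G$ of size $k-l_1-l_2$ outside $E\cup F$. Alignment with $A=E\cup G$ gives
$$H(W_E,W_F,X)=(l_1+l_2)\alpha+(k-l_1-l_2)z(X).\tag{7}$$
The eavesdropper knows these variables, and (1) gives the claim. ∎

In particular, suppose an $F$-aligned family has $X_m=S_m^F$ on the helpers of a repair with $F\subseteq C$. Then Lemma 1(b) and (6) give
$$I(W_F;X_D)=(d-k+l)\,l\beta.\tag{8}$$

### 4.2 Properties of Stable MSCR Codes

**Lemma 3.** *In a stable $T$-code, the family $(S_m^F)_{m\notin F}$ is $F$-aligned for each size. If $Z_m^F$ collects $S_m^F$ over all sizes in $T$, then $\pi\beta=\max_{|F|=l_2}z(Z^F)$.*

*Proof.* Any $k$ nodes other than $i$ lie in a common helper set for $i$. By Lemma 1(a), $(S_m^i)_{m\ne i}$ is therefore $\{i\}$-aligned, and Lemma 2(b) gives the first claim. Lemma 1(a) also shows that $\tilde S^F$ and $(W_F,Z^F)$ determine each other. Now apply (7). ∎

For the rest of this section let $n=k+r$, and fix a stable code and a size $t\ge2$. The next lemma shows that two new nodes can exchange only a function of the messages they would send each other as helpers. Write
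$$Q_{ij}=(S_i^j,S_j^i),\qquad H(Q_{ij})=2\beta.$$

**Lemma 4.** *In every repair $(C,D)$ of size $t$, with $i\in C$:*

*(a) $\underline S_i^j$ is a function of $Q_{ij}$ for each $j\in C\setminus\{i\}$;*

*(b) the variables $Q_{ij}$, $j\in C\setminus\{i\}$, are conditionally independent given $S_D^i$.*

*Proof.* Let $V_i=(W_i,(S_m^i)_{m\ne i})$. Alignment gives $H(V_i)=\alpha+(k-1)\beta$. For $A\subseteq D$ of size $k-2$, Lemma 1(b) gives
$$H(V_i,V_j)\ge H(W_i,W_j,S_A^{\{i,j\}})=2\alpha+2(k-2)\beta.$$
Hence $I(V_i;V_j)\le2\beta$. Each of $V_i,V_j$ determines $Q_{ij}$, so $I(V_i;V_j\mid Q_{ij})=0$. The message $\underline S_i^j$ is a function of $V_i$ by definition, and of $V_j$ by Lemma 1(a). This proves (a).

Using (a) for the incoming messages and then for the outgoing ones,
$$(t-1)\beta=H(\underline S^i_{C\setminus\{i\}}\mid S_D^i)\le H\big((Q_{ij})_j\mid S_D^i\big)\le\sum_jH(Q_{ij}\mid S_D^i)\le\sum_jH(Q_{ij}\mid\underline S_i^j)=(t-1)\beta.$$
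Equality throughout proves (b). ∎

Any $d$ messages to a node are independent. We now show that, once $t\ge3$, a further message is partly redundant.

**Lemma 5.** *Let $\mu=\min\{k-1,t-2\}$ and $\varepsilon_t=s/(s+\mu)$. For every set $K$ of $d+1$ nodes other than $i$, and every $m\in K$,*
$$H(S_m^i\mid S^i_{K\setminus\{m\}})\le\varepsilon_t\beta.$$

*Proof.* For $t=2$ we have $\varepsilon_t=1$, so assume $t\ge3$. By Lemma 1, the left side equals $e=H(S_K^i)-d\beta$ for every $m\in K$. Choose $j'\in K$ and consider the repair with helpers $D=K\setminus\{j'\}$. Its group $C$ contains $i$ and $j'$. Choose $J\subseteq C\setminus\{i,j'\}$ of size $\mu$, and let $U=\underline S_i^J$ be the exchanging data sent from $i$ to $J$ in this repair.

**1.** We claim that $S^i_{K\setminus\{m\}}$ determines $U$ for every $m\in K$. This is clear for $m=j'$. Otherwise, take $j\in J$. The repair with helpers $K\setminus\{m\}$ has $i,j,m$ in its group, so Lemma 4(b) gives
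$$I(Q_{ij};S_m^i\mid S^i_{K\setminus\{m\}})=0.$$
The component $\underline S_i^j$ of $U$ is a function of $Q_{ij}$ and also of $S_K^i$. Its entropy given $S^i_{K\setminus\{m\}}$ is therefore zero.

**2.** Choose $A\subseteq K$ of size $k-1-\mu$. The $k$ nodes in $\{i\}\cup J\cup A$ are independent. Also $H(S_i^J)=\mu\beta$, by Lemma 1(b) for a repair in which $J$ fails and $i$ helps. So the variables $Q_{ij}$ ($j\in J$) and $S_m^i$ ($m\in A$) are independent. By Lemma 4(a),
$$H(U,S_A^i)=(k-1)\beta.$$

**3.** Since $|K\setminus A|=s+\mu+1$, the first two parts give
$$d\beta+e=H(S_K^i)\ge H(U,S_A^i)+\sum_{m\in K\setminus A}H(S_m^i\mid S^i_{K\setminus\{m\}},U)=(k-1)\beta+(s+\mu+1)e.$$
Thus $(s+\mu)e\le s\beta$. ∎

## 5 MAIN RESULTS ON SECRECY CAPACITY

In this section $k,r\ge2$, $n\ge k+r$ and $l_1+l_2<k$. The alphabet and $\beta$ may be chosen freely.

### 5.1 Group Sizes That Can Share Repair Data

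**Theorem 1.** *A size-blind $T$-code exists if and only if $|T|=1$ or $T=\{1,2\}$. In these cases $\pi=1$ is attained for $l_2=1$. For every other $T$, every $T$-code has $\pi>1$ for $l_2=1$.*

*Proof.* Propositions 1 and 2 give existence, and Lemma 3 gives $\pi=1$.

Any other $T$ contains sizes $t'<t$ with $t\ge3$. Suppose a size-blind code exists, and take $n=k+r$ and $d=k+r-t$. A repair of size $t'$ has at least $d+1$ helpers, so by Lemma 1 any $d+1$ messages to a node are independent, each of entropy $\beta$. This contradicts Lemma 5, since $\varepsilon_t<1$.

Finally, consider any $T$-code with $\pi\le1$ for $l_2=1$. Let $Z_m$ be everything that $m$ ever sends to $i$ as a helper, so $H(Z_m)\ge\beta$. For disjoint $E,\{i\},G$ of total size $k$,
$$H(W_E,\tilde S^i)\ge(l_1+1)\alpha+\sum_{m\in G}H(Z_m).$$
Every $m\ne i$ can be placed in $G$, so $H(Z_m)=\beta$. All messages from $m$ to $i$ then determine one another. After relabelling them the code is size-blind, so $|T|=1$ or $T=\{1,2\}$. ∎

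### 5.2 Exact Secrecy Capacity of Targeted Codes

**Theorem 2.** *Let $T=\{t_1>\dots>t_p\}$, $s_a=r-t_a+1$ and $s_0=0$. For $l_2=1$, the least leakage number of a targeted $T$-code, stable or not, is*
$$\sum_{a=1}^p\Big(1-\frac{s_{a-1}}{s_a}\Big).$$
*The code of Section 3.1, restricted to $T$, attains it. In particular, for $T=[1,r]$ the optimum is*
$$B^{\rm sec}=(k-l_1-1)\Big(1-\frac{h_r}{r}\Big)\alpha.$$
*For $T=[1,r]$ and $l_2=l\le r$, every targeted code has $\pi\ge l(1+h_r-h_l)$.*

*Proof.* **1. Converse.** Take $n=k+r$. For a repair $(C,D)$ and $i\in C$, define
$$X_m=S_m^i\quad(m\in D),\qquad X_j=\underline S_i^j\quad(j\in C\setminus\{i\}).$$
Since the code is targeted, each $X_m$ is a function of $W_m$. By Lemma 1, each has entropy $\beta$. The whole family is determined by $S_D^i$, so $H(X\mid W_i)=(k-1)\beta$. Any $k-1$ members already have this conditional entropy, so $X$ is $\{i\}$-aligned.

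Fix $F$ of size $l=l_2$. List the sizes in $T$ that are at least $l$ as $t_1>\dots>t_p$, and put $\sigma_a=r-t_a+l$ and $\sigma_0=0$. For each $a$, choose one repair $(C_a,D_a)$ of size $t_a$ with $F\subseteq C_a$. Then $|D_a|=k-l+\sigma_a$. Combining the families above over $i\in F$ gives an $F$-aligned family $X^a$. It is determined by $X^a_{D_a}$, which the eavesdropper sees.

Let $Z^a_m=(X_m^1,\dots,X_m^a)$, $z_a=z(Z^a)$ and $\Theta_a=I(W_F;Z^a)$, with $z_0=\Theta_0=0$. By (8), $\Theta_a\ge\sigma_al\beta$. Moreover,
$$H(Z^a)-H(Z^{a-1})=H(X^a_{D_a}\mid Z^{a-1})\le\sum_{m\in D_a}H(X_m^a\mid Z_m^{a-1})=(k-l+\sigma_a)(z_a-z_{a-1}).$$
By (6), this says $\Theta_a-\Theta_{a-1}\le\sigma_a(z_a-z_{a-1})$. Therefore
$$z_p\ge\sum_{a=1}^p\frac{\Theta_a-\Theta_{a-1}}{\sigma_a}\ge l\beta\sum_{a=1}^p\frac{\sigma_a-\sigma_{a-1}}{\sigma_a}.$$
The second inequality holds because $\sigma_a$ increases, so each $\Theta_a$ has a positive total coefficient in the middle sum. Lemma 2(c) now gives both lower bounds. For $T=[1,r]$, the $\sigma_a$ are $l,l+1,\dots,r$.

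**2. Achievability.** Fix a line in direction $i$ and an index $b$ with $s_{a-1}<b\le s_a$. The sizes that use $b$ have $s\ge s_a$. By (3), all their symbols with index $b$ are determined by the $N/s_a$ symbols for $G_{b,s_a}$. Summing over $b$ and over the lines gives
$$z(Z^{\{i\}})\le\beta\sum_{a=1}^p\frac{s_a-s_{a-1}}{s_a}.$$
Lemma 3 completes the proof. ∎

**Remark 2.** When $n=k+r$, the converse uses only one observed repair of each size, and any groups containing $F$ will do. The targeted hypothesis cannot be dropped from the exact formula: for $T=\{1,2\}$ the formula gives $1+1/r$, while Proposition 2 gives $1$.

### 5.3 Secrecy Capacity of All Stable Codes

For stable codes serving all sizes, other types of exchange can save only a bounded multiple of $\beta$ per observed node, provided $k$ is not small compared with $r$.

**Theorem 3.** *Let $l_2=l\le r$ and $\rho=\min\{r,k+1\}$. The least leakage number $\pi^*$ of a stable $[1,r]$-code satisfies*
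$$l(h_\rho-h_l)<\pi^*\le l(h_r-h_l)+2l-1.$$
*In particular, $h_r-1<\pi^*\le h_r$ when $l=1$ and $k\ge r-1$. If $k\ge cr$ for a fixed $c>0$, then $\pi^*=l(\ln(r/l)+O_c(1))$.*

Here "least" means the infimum over codes.

*Proof.* **1. Converse.** Take $n=k+r$, fix $F$, and let $Z=Z^F$ be as in Lemma 3. For $l\le\sigma\le r$, let $f(\sigma)$ be the average of $I(W_F;Z_B)$ over all sets $B$ of $k-l+\sigma$ nodes outside $F$.

Any $k$ of the $Z_m$ are independent, so (6) gives $f(l)=l\,z(Z)$. The repair with group $F$ gives $f(r)=l\alpha$.

Fix $l\le\sigma<r$. The size $t=r-\sigma+l\ge2$ has $d=k-l+\sigma$ and $s=\sigma-l+1$. Let $X_m=S_m^F$ for this size. Take sets $A\subset D\subset K$ outside $F$, of sizes $k-l$, $d$ and $d+1$. By (8) and the alignment of $Z$,
$$\begin{aligned}
I(W_F;Z_D)&\ge I(W_F;X_D)+I(W_F;Z_{D\setminus A}\mid X_D,Z_A)\\
&=\sigma l\beta+H(Z_{D\setminus A}\mid X_D,Z_A)\\
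&\ge\sigma l\beta+\sum_{m\in D\setminus A}H(Z_m\mid X_m,Z_{K\setminus\{m\}})\\
&\ge\sigma l\beta+\sum_{m\in D\setminus A}\big(H(Z_m\mid Z_{K\setminus\{m\}})-l\varepsilon_t\beta\big).
\end{aligned}$$
The last step applies Lemma 5 to each of the $l$ components of $X_m$. By (6),
$$H(Z_m\mid Z_{K\setminus\{m\}})=I(W_F;Z_K)-I(W_F;Z_{K\setminus\{m\}}).$$
Averaging over all $A\subset D\subset K$ gives
$$f(\sigma)\ge\sigma l\beta(1-\varepsilon_t)+\sigma\big(f(\sigma+1)-f(\sigma)\big),$$
or equivalently
$$\frac{f(\sigma)}{\sigma}-\frac{f(\sigma+1)}{\sigma+1}\ge l\beta\,\frac{1-\varepsilon_t}{\sigma+1}.$$
Summing over $\sigma$ and using Lemma 3, we obtain for every stable code
$$\pi\ge l\Big(1+\sum_{\sigma=l}^{r-1}\frac{1-\varepsilon_{r-\sigma+l}}{\sigma+1}\Big).\tag{9}$$

All terms are nonnegative, so we may keep only those with $\sigma\le\rho-1$. In Lemma 5,
$$s+\mu=\min\{s+k-1,\,r-1\}\ge\rho-1.$$
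Since $s<\sigma+1$, each $\varepsilon_t/(\sigma+1)$ is less than $1/(\rho-1)$. At most $\rho-1$ terms are kept, so these errors total less than $1$. The right side of (9) therefore exceeds $l(h_\rho-h_l)$.

**2. Achievability.** In the code of Section 3.1, (3) shows that $Z_m^F$ is determined by:

- the $l\beta$ symbols $c_m(x)v_i$, for $i\in F$ and $x\in\Omega$;
- for each $b\in[2,r]$, the symbols $gY_mu_b$ with $g\in G_{b,b}$, on all lines with direction in $F$.

For fixed $b$, the second collection has rank at most $l\beta/b$. It is also determined by the $\beta$ symbols $c_m(x)u_b$. By Lemma 3,
$$\pi\le l+\sum_{b=2}^r\min\{1,l/b\}=2l-1+l(h_r-h_l).$$

The asymptotic statement follows from $h_r-h_\rho\le\ln(r/\rho)$ and $h_r-h_l=\ln(r/l)+O(1)$. ∎

### 5.4 A Specific Calculation

Take $(n,k)=(14,10)$ with all survivors helping, and $\{l_1,l_2\}=\{0,1\}$. Then $r=4$, and the file has size $40\beta$.

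| Codes | Best secrecy capacity | Source |
|---|---|---|
| One size, or sizes $\{1,2\}$ | $27\beta$ | Theorem 1 |
| All four sizes, targeted | $17.25\beta$ | Theorem 2, with $h_4=25/12$ |
| All four sizes, stable | between $17.25\beta$ and $23\beta$ | Theorem 3 and (9), with $\pi\ge13/9$ |

## 6 CONCLUSION

Repair data can always be made independent of the members of the repair group. It can be made independent of the group's size only for the sizes one and two. Serving all sizes multiplies the least leakage per helper, for one observed node, by exactly $h_r$ for targeted codes. The factor is within $1$ of $h_r$ for stable codes with $k\ge r-1$.

Three questions remain open. The first is the exact optimum for stable codes, especially when $k$ is much smaller than $r$, where our bounds for $l_2=1$ are about $\ln k$ and $\ln r$. The second is whether the logarithmic loss persists for codes that are neither stable nor targeted. The third is whether several rounds of exchange can avoid it.
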